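# Bilevel Optimization without a Lower-Level Condition Number: Tuning-Free Algorithms and Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for finding small hypergradients, with or without tuning, deteriorate polynomially as the lower-level problem loses strong convexity or a similar growth property. We show that no such constant is needed. We take the lower level to be merely convex and impose the standard regularity conditions in the seminorm of its own Hessian. This class contains every strongly convex loss composed with an arbitrarily ill-conditioned or singular linear model. If the lower-level solution is bounded and $\nu$-Hölder with constant $K$, then reaching $\|\nabla\Phi(x)\|^2\le\epsilon$ takes $\Theta(K\epsilon^{-(3-\nu)/2})$ oracle calls for every $\nu\in[0,1)$. In particular, boundedness alone gives $\Theta(K\epsilon^{-3/2})$. For a Lipschitz solution, $\mathcal O(K\epsilon^{-1}\log^2(1/\epsilon))$ calls suffice, which is the single-level rate up to logarithms. The lower bound holds for all randomized algorithms. The upper bounds are attained by one algorithm that knows no problem parameter. Its main ingredient is to warm-start each inner solve from an ancestor in a binary tree.

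## 1 Introduction

Bilevel optimization underlies hyperparameter selection, data reweighting and meta-learning. We consider
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f\big(x,y^*(x)\big),\qquad y^*(x)\in\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $\Phi$ may be nonconvex, and we seek a point with $\|\nabla\Phi(x)\|^2\le\epsilon$. All bounds below are quoted in this convention.

Most of the theory assumes that $g(x,\cdot)$ is strongly convex with condition number $\kappa$. Yang, Ban, Huang, Ma and Ji [1] showed that the stepsizes then need no tuning. Their bounds, like those of tuned methods, are polynomial in $\kappa$. In learning problems, however, strong convexity often comes from a small ridge term, and the bounds blow up as that term is removed. Strong convexity cannot simply be dropped, because small hypergradients are intractable for general convex lower levels [7].

Strong convexity plays two roles. It ensures that errors in $y$ which $g$ barely penalizes have little effect on the hypergradient. It also makes the inner solvers contract. *We show that the first property, together with a norm bound on $y^*$, is enough, and we determine the resulting complexity.* Our contributions are as follows.

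- **A problem class with no lower-level condition number.** We state the usual Lipschitz assumptions in the seminorm of the lower-level Hessian. This Hessian may be singular, and its positive eigenvalues may be arbitrarily small.
- **Dyadic warm starts.** The inner solvers now converge only sublinearly, so the errors of consecutive warm starts accumulate. Our method DWBO arranges the warm starts in a tree of logarithmic depth. For Lipschitz $y^*$ it uses only $\mathcal O(K\log^2(1/\epsilon))$ inner steps per outer step on average.
- **Tuning-free optimality.** TF-DWBO attains the same dependence on $K$ and $\epsilon$, with no extra logarithm. It needs neither $K$, nor $\nu$, nor any smoothness constant.
- **A matching lower bound.** Every randomized algorithm using values, gradients and Hessian-vector products needs $\Omega(K\epsilon^{-(3-\nu)/2})$ calls. This is tight for $\nu<1$, and tight up to $\log^2(1/\epsilon)$ for $\nu=1$.

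| Result | Lower level | Oracle calls | Tuning-free |
|---|---|---|---|
| S-TFBO [1] | strongly convex | $\mathcal O(\mathrm{poly}(\kappa)\,\epsilon^{-1}\log^4\frac1\epsilon)$ | yes |
| [4, 5, 6] | strongly convex | $\widetilde\Theta(\kappa^{7/2}\epsilon^{-1})$ | no |
| AF²BA [8] | uniform Polyak–Łojasiewicz | $\widetilde{\mathcal O}(\mathrm{poly}(\kappa)\,\epsilon^{-1})$ | yes |
| This paper | convex, Assumption 2, $y^*$ bounded | $\Theta(K\epsilon^{-3/2})$ | yes |
| This paper | the same, $y^*$ also Lipschitz | $\mathcal O(K\epsilon^{-1}\log^2\frac1\epsilon)$, $\Omega(K\epsilon^{-1})$ | yes |

## 2 Related Work

**Strongly Convex Lower Levels.** Non-asymptotic analysis began with [2], and [3] exploited warm starts. An accelerated version of the method in [4] uses $\widetilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ calls, and $\Omega(\kappa^{5/2}/\epsilon)$ calls are necessary [5]. The preprint [6] closes this gap up to logarithms. Hence $\kappa$ cannot be avoided under the Euclidean assumptions alone.

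**Beyond Strong Convexity.** Small hypergradients can be found under a Polyak–Łojasiewicz (PL) condition [7], also adaptively [8], and under uniform convexity [9]. These bounds depend on the growth constant. For a linear model, the PL constant scales with the square of the smallest positive singular value. Other works treat convex lower levels through KKT residuals of a reformulation [10, 11, 12], whereas we bound the hypergradient itself. The closest model to ours is functional bilevel optimization [13], which assumes strong convexity in the predictions but not in the parameters.

**Sources of the Techniques.** Measuring derivatives in the Hessian norm is the idea of self-concordance [14]. Our tree is the binary indexed tree [15], and similar trees have been used to aggregate stochastic gradients [16]. The inner solvers and their bounds are classical [17, 18]. Inequality (4) is a Landau–Kolmogorov interpolation. The lower bound builds on sequential chains [19], nested chains [5], selector functions [20, 6], and the analysis of adaptive queries to Gaussian matrices [21, 22].

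## 3 Algorithm

### 3.1 Standard Bilevel Optimization

Write $z=(x,y)$, $z^*(x)=(x,y^*(x))$, $H(z)=\nabla_y\nabla_yg(z)$ and $B(z)=\nabla_x\nabla_yg(z)$. An *oracle call* at $(z,\eta)$ returns the values and gradients of $f$ and $g$ at $z$, together with $H(z)\eta$ and $B(z)\eta$.

Implicit differentiation computes $y\approx y^*(x)$ and an approximate solution $v$ of $H(z)v=\nabla_yf(z)$. It then estimates the hypergradient by $\nabla_xf(z)-B(z)v$.

### 3.2 Inner Solvers

**The lower-level problem.** $\mathsf{AGD}(\varphi,y',k)$ is the accelerated gradient method with backtracking. It uses an estimate $\hat L$ that starts at $1$ and is shared by all calls. Set $y^0=p^0=y'$. For $i=0,\dots,k-1$, let $\beta_i=2/(i+2)$ and $q=(1-\beta_i)y^i+\beta_ip^i$. Double $\hat L$ until
$$\varphi\big(q-\nabla\varphi(q)/\hat L\big)\le\varphi(q)-\|\nabla\varphi(q)\|^2/(2\hat L).$$
Then set $y^{i+1}=q-\nabla\varphi(q)/\hat L$ and $p^{i+1}=p^i-\nabla\varphi(q)/(\beta_i\hat L)$. Return the point of least value among $y^1,\dots,y^k$.

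**The linear system.** $\mathsf{LS}(H,w,k)$ is a minimal residual method. It returns a minimizer of $\|w-Hu\|$ over $u\in\mathrm{span}\{w,Hw,\dots,H^{k-1}w\}$ subject to $\frac12u^\top Hu\le w^\top u$. It uses $k$ products with $H$.

### 3.3 Dyadic Warm-Start Bilevel Optimization: DWBO

For a depth $J\ge1$ and $0\le j\le J$, define
$$m_j=\min\{j,J-j\},\qquad \omega_j=\frac1{J+1}+\frac1{(1+m_j)^2}.$$
These weights sum to less than $5$.

> **Algorithm 1 (DWBO).** **Input:** $x_0$, $y_{\rm in}$, depth $J$, scale $\theta$, integers $k,T\ge1$.
>
> Set $h=\theta2^{-J}$ and $k_j=\lceil k2^j\omega_j\rceil$. For $t=0,\dots,T-1$:
>
> 1. If $2^J$ divides $t$, set $j=J$ and $(y',v',r')=(y_{\rm in},0,0)$. Otherwise let $2^j$ be the largest power of two dividing $t$, and set $(y',v',r')=(y_p,v_p,r_p)$ with $p=t-2^j$.
> 2. Set $y_t=\mathsf{AGD}(g(x_t,\cdot),y',k_j)$ and $z_t=(x_t,y_t)$.
> 3. Set $w_t=\nabla_yf(z_t)-H(z_t)v'-r'$ and $v_t=v'+\mathsf{LS}(H(z_t),w_t,k_j)$.
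> 4. Set $r_t=\nabla_yf(z_t)-H(z_t)v_t$ and $G_t=\nabla_xf(z_t)-B(z_t)v_t$.
> 5. Set $x_{t+1}=x_t-hG_t/\|G_t\|$, or $x_{t+1}=x_t$ if $G_t=0$.
>
> **Output:** the $x_t$ with the smallest $\|G_t\|$.

We call $j$ the *level* of $t$ and $p$ its *parent*. Multiples of $2^J$ are *roots*. A root and the next $2^J-1$ indices form a *block*.

**Design of the warm start.** Levels increase strictly from an index to its root, so each estimate inherits at most $J+1$ errors. A level-$j$ solve bridges a distance of at most $2^jh$. It receives a budget proportional to $2^j$, but it occurs with frequency about $2^{-j}$.

**Design of the right-hand side.** Step 3 subtracts the parent's residual, so the solver sees only the change in the linear system. Thus $r_t$ is a sum of one remainder per ancestor, and each can be bounded separately.

### 3.4 Tuning-Free Version: TF-DWBO

Algorithm 1 needs a small enough $\theta$ and a large enough $k$. Algorithm 2 tries geometrically decreasing scales with geometrically decreasing shares of a budget $N$.

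> **Algorithm 2 (TF-DWBO).** **Input:** $x_0$, $y_{\rm in}$, accuracy $\epsilon\in(0,1)$, budget $N$.
>
> 1. Set $J=\lceil\frac12\log_2(1/\epsilon)\rceil$.
> 2. For $i=1,\dots,J$, run Algorithm 1 with $\theta=2^{-i}$, $T=4^{J+i}$ and $k=\lfloor2^{-i}N/T\rfloor$. Skip the runs with $k=0$.
> 3. At the output of each run, compute an estimate $G$ by steps 2–4 of Algorithm 1, starting from $(y_{\rm in},0,0)$ and using $\lceil N/J\rceil$ inner steps.
>
> **Output:** the point with the smallest $\|G\|$, or $x_0$ if all runs were skipped.

**Remark 1.** Running Algorithm 2 with $N=1,2,4,\dots$ removes the budget from the input at a constant-factor cost.

## 4 Theoretical Analysis

### 4.1 Technical Challenges

- Neither $y^*(x)$ nor the solution of the linear system can be approximated in Euclidean distance at a rate independent of $\kappa$. The latter may even have arbitrarily large norm.
- The Hessian changes along the path. Losing a constant factor at each level of the tree would cost a power of $1/\epsilon$.
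- A randomized algorithm can probe hidden directions with exact Hessian-vector products, so an ordinary zero-chain does not give the lower bound.

### 4.2 Assumptions and Definitions

**Definition 1.** A point $x$ is an *$\epsilon$-accurate stationary point* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

Throughout, $\Lambda\ge1$, $K\ge1$ and $\nu\in[0,1]$.

**Assumption 1.** The function $f$ is $C^1$, the function $g$ is $C^2$, and $0\preceq H(z)\preceq\Lambda I$ for all $z$. For each $x$, the point $y^*(x)$ minimizes $g(x,\cdot)$.

**Definition 2.** For a point $\bar x$, let
$$\|\eta\|_{\bar x}=\big(\eta^\top H(z^*(\bar x))\eta\big)^{1/2},\qquad \|w\|^*_{\bar x}=\sup\{w^\top\eta:\|\eta\|_{\bar x}\le1\},$$
and let $\delta_{\bar x}(z,z')=\|x-x'\|+\|y-y'\|_{\bar x}$. The dual norm is finite exactly on the range of $H(z^*(\bar x))$.

**Assumption 2.** For every $\bar x$ and $\eta$, and all $z,z'$ within $\delta_{\bar x}$-distance $1/\Lambda$ of $z^*(\bar x)$,
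$$\begin{gathered}
\|\nabla_yf(z)\|^*_{\bar x}\le\Lambda,\qquad \|B(z)\eta\|\le\Lambda\|\eta\|_{\bar x},\\
\|\nabla_xf(z)-\nabla_xf(z')\|+\|\nabla_yf(z)-\nabla_yf(z')\|^*_{\bar x}\le\Lambda\,\delta_{\bar x}(z,z'),\\
\|(B(z)-B(z'))\eta\|+\|(H(z)-H(z'))\eta\|^*_{\bar x}\le\Lambda\,\delta_{\bar x}(z,z')\,\|\eta\|_{\bar x}.
\end{gathered}$$

**Assumption 3.** For all $x,x'$, we have $\|y^*(x)-y_{\rm in}\|\le K$ and $\|y^*(x)-y^*(x')\|\le K\|x-x'\|^\nu$.

**Assumption 4.** $\Phi(x_0)-\inf\Phi\le\Delta$.

For $\nu=0$, Assumption 3 is the usual distance bound of convex optimization. Assumption 2 is the usual list of Lipschitz conditions, with the Euclidean norm on $y$ replaced by the Hessian seminorm. It is invariant under invertible linear changes of $y$, and it covers the following models.

**Proposition 1.** *Let $\|A\|\le1$, $\tau\in[0,1]$ and $0<\mu\le1\le L$. Let*
$$f(x,y)=\tilde f(x,Ay),\qquad g(x,y)=\tilde g(x,Ay)+\tfrac\tau2\|y\|^2,\tag{2}$$
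*where $\tilde f(x,u)$ is $C^1$, $\tilde g(x,u)$ is $C^2$ and $\mu I\preceq\nabla_u^2\tilde g\preceq LI$. Suppose that, on the unit ball around each point $(x,Ay^*(x))$,*

- *$\nabla_u\tilde f$ and $\nabla_x\nabla_u\tilde g$ are bounded by $L$;*
- *$\nabla\tilde f$, $\nabla_x\nabla_u\tilde g$ and $\nabla_u^2\tilde g$ are $L$-Lipschitz.*

*Then Assumptions 1 and 2 hold with $\Lambda=2L\mu^{-3/2}$, whatever $A$ and $\tau$ are.*

Taking $A=I$ and $\tau=0$ shows that the problems of [1] satisfy Assumptions 1 and 2. Another instance of (2) is least-squares data reweighting with smooth weights bounded away from zero, when the validation covariance is dominated by a multiple of the training covariance. Earlier bounds for (2) diverge as $\tau$ and the smallest positive singular value of $A$ tend to zero. Ours depend on $A$ and $\tau$ only through $K$ and $\Delta$.

### 4.3 Convergence and Complexity Analysis for Algorithm 1

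Let $D(x)=-B(z^*(x))H(z^*(x))^+$, where $^+$ denotes the pseudoinverse.

**Proposition 2.** *Under Assumptions 1 and 2, $f(x,\cdot)$ is constant on the set of minimizers of $g(x,\cdot)$. The function $\Phi$ is differentiable, and its gradient*
$$\nabla\Phi(x)=\nabla_xf(z^*(x))+D(x)\nabla_yf(z^*(x))\tag{3}$$
*is $27\Lambda^4$-Lipschitz. If Assumption 3 also holds, and $\|x-\bar x\|$ and $\lambda>0$ are at most $1/(100\Lambda^2)$, then for every $w$,*
$$\|D(x)w\|\le K\lambda^{\nu-1}\|w\|+9\Lambda^3\lambda\|w\|^*_{\bar x}.\tag{4}$$

Inequality (4) replaces the bound $\|H^{-1}\|\le1/\mu$. It converts a small residual of the linear system into a small hypergradient error. To sum these errors over levels, define
$$S=\sum_{j=0}^J\frac{2^{-(1-\nu)m_j/2}}{\omega_j}.$$
Since $\omega_0\le2$ and $1/\omega_j\le\min\{J+1,(1+m_j)^2\}$,
$$\tfrac12\le S=\mathcal O\big(\min\{J^2,(1-\nu)^{-3}\}\big).$$

**Proposition 3.** *Suppose Assumptions 1–3 hold, and*
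$$\theta\le\frac1{100\Lambda^2},\qquad k\ge\frac{8\sqrt\Lambda\,KS}{\theta\,h^{1-\nu}}.\tag{5}$$
*For any $x_0$ and any inner budgets $k_j\ge k2^j\omega_j$, Algorithm 1 satisfies $\|G_t-\nabla\Phi(x_t)\|\le240\Lambda^4h$ for all $t$.*

**Theorem 1.** *Under Assumptions 1–4 and (5), Algorithm 1 makes $\mathcal O(k(T+2^J)+\log\Lambda)$ oracle calls, and its output $\hat x$ satisfies*
$$\|\nabla\Phi(\hat x)\|\le\frac{\Delta}{hT}+500\Lambda^4h.$$

**Corollary 1.** *For $\epsilon\le\min\{\frac12,\Delta^2\}$, Algorithm 1 with suitable inputs finds an $\epsilon$-accurate stationary point with*
$$\mathcal O\Big(\mathrm{poly}(\Lambda)\,\frac{\Delta K}{\epsilon^{(3-\nu)/2}}\,\min\Big\{\log^2\frac1\epsilon,\ \frac1{(1-\nu)^3}\Big\}\Big)$$
*oracle calls.*

### 4.4 Convergence and Complexity Analysis for Algorithm 2

**Theorem 2.** *Suppose Assumptions 1–4 hold. There is a constant $C$, bounded by a fixed polynomial in $\Lambda$ and $\Delta$, with the following property. If $\epsilon\le1/C$ and*
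$$N\ge\frac{CK}{\epsilon^{(3-\nu)/2}}\,\min\Big\{\log^2\frac1\epsilon,\ \frac1{(1-\nu)^3}\Big\},$$
*then Algorithm 2 makes $\mathcal O(N)$ oracle calls and outputs an $\epsilon$-accurate stationary point.*

Algorithm 2 does not use $(K,\nu)$, so the theorem applies to the most favorable pair for which Assumption 3 holds.

### 4.5 Lower Bound

**Theorem 3.** *There are numerical constants $\Lambda_0,c>0$ such that the following holds. Let $\Lambda\ge\Lambda_0$, $K\ge1$, $\nu\in[0,1]$ and $\epsilon\le c\min\{\Delta^2,\Delta^{-2}\}$. Consider any randomized algorithm that makes at most*
$$c\,\Delta K\epsilon^{-(3-\nu)/2}$$
*oracle calls. There is an instance satisfying Assumptions 1–4, with $x_0=0$ and $y_{\rm in}=0$, on which it outputs an $\epsilon$-accurate stationary point with probability at most $1/10$.*

For fixed $\Lambda\ge\Lambda_0$ and $\nu<1$, Corollary 1 and Theorem 3 match jointly in $\Delta$, $K$ and $\epsilon$. Letting $K\to\infty$ shows that Assumption 3 cannot be dropped.

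**Remark 2.** For $\nu=0$, the exponent $3/2$ has the same origin in both bounds. A linear system must be solved afresh once every $\epsilon^{-1/2}$ outer steps. There are about $\epsilon^{-1/2}$ such solves, and each costs about $K/\epsilon$.

## 5 Conclusion

When regularity is measured in the geometry of the lower level, small hypergradients can be found without strong convexity, growth constants or tuning. The optimal cost is governed by the size and regularity of $y^*$. The factor $\log^2(1/\epsilon)$ at $\nu=1$ remains open, as do the optimal power of $\Lambda$ and the stochastic case. Assumption 2 is a real restriction: it excludes upper-level objectives that distinguish between lower-level minimizers.

---

# Supplementary Material

## A Proof Sketch

**Upper bound.**

**Step 1.** Within one block, all Hessians define nearly the same seminorm (Lemma 2).

**Step 2.** A level-$j$ warm start multiplies the inherited lower-level error by $1+\mathcal O(2^jh)$. These factors have a bounded product.

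**Step 3.** The residual of the linear system splits over the ancestors, and (4) bounds each piece at its own scale $\lambda$.

**Step 4.** The descent inequality gives Theorem 1.

**Lower bound.**

**Step 1.** Solving a certain random linear system even roughly takes $\Omega(n)$ products, also after preprocessing the matrix (Lemma 4).

**Step 2.** We build $m\asymp\Delta/\sqrt\epsilon$ stages, each hiding its descent direction in such a system, with $n\asymp K\epsilon^{-(2-\nu)/2}$.

**Step 3.** The hypergradient stays large until the last direction is found, and the directions can only be found in order.

## B Proofs of Preliminary Lemmas

**Lemma 1.** *If $\varphi$ is convex and $\Lambda$-smooth, then $y=\mathsf{AGD}(\varphi,y',k)$ satisfies $\varphi(y)\le\varphi(u)+4\Lambda\|y'-u\|^2/k^2$ for every $u$.*

*Proof.* The test passes once $\hat L\ge\Lambda$, so $\hat L\le2\Lambda$. Let $E_i=\varphi(y^i)-\varphi(u)$. We may assume that $E_1,\dots,E_k>0$. The test and convexity give
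$$\begin{aligned}E_{i+1}&\le(1-\beta_i)E_i+\beta_i\langle\nabla\varphi(q),p^i-u\rangle-\frac{\|\nabla\varphi(q)\|^2}{2\hat L}\\&=(1-\beta_i)E_i+\frac{\beta_i^2\hat L}2\big(\|p^i-u\|^2-\|p^{i+1}-u\|^2\big).\end{aligned}$$
Divide by $\beta_i^2\hat L$ and sum. Since $\beta_0=1$, $(1-\beta_i)/\beta_i^2\le1/\beta_{i-1}^2$ and $\hat L$ is nondecreasing, the sum telescopes to $E_k\le2\hat L\|y'-u\|^2/(k+1)^2$. ∎

For the next two lemmas, suppose Assumptions 1 and 2 hold and fix $\bar x$. Write $\bar y=y^*(\bar x)$, $\bar H=H(\bar x,\bar y)$ and $V=\mathrm{range}\,\bar H$. Abbreviate $\|\cdot\|_{\bar x}$, $\|\cdot\|_{\bar x}^*$ and $\delta_{\bar x}$ by $|\cdot|$, $|\cdot|_*$ and $\delta$. Let $\varrho=1/(40\Lambda^2)$, and let $U$ be the convex set $\{z:\delta(z,(\bar x,\bar y))\le1/(2\Lambda)\}$. Define
$$a(x,y)=2\sqrt{g(x,y)-g(z^*(x))}.$$

**Lemma 2.** *Let $z\in U$, and let $x,x'$ be within distance $\varrho$ of $\bar x$.*

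*(a) $\frac12\bar H\preceq H(z)\preceq\frac32\bar H$. Hence $H(z)$ has range $V$, $|H(z)\eta|_*\le\frac32|\eta|$, and $|H(z)^+w|\le2|w|_*$ for $w\in V$.*

*(b) $\delta(z^*(x),(\bar x,\bar y))\le1/(4\Lambda)$ and $\delta(z^*(x),z^*(x'))\le3\Lambda\|x-x'\|$.*

*(c) If $a(x,y)<1/(4\Lambda)$, then $|y-y^*(x)|\le a(x,y)$.*

*Proof.* (a) Assumption 2 gives $\big|\eta^\top(H(z)-\bar H)\eta\big|\le\frac12|\eta|^2$.

(b) Integrating the bound on $B$ gives $|\nabla_yg(x,\bar y)|_*\le\Lambda\varrho$. If $|y-\bar y|=5\Lambda\varrho$, then $(x,y)\in U$, and (a) yields
$$g(x,y)-g(x,\bar y)\ge-5\Lambda^2\varrho^2+\tfrac{25}4\Lambda^2\varrho^2>0.$$
By convexity, $|y^*(x)-\bar y|<5\Lambda\varrho$, which proves the first claim. For $\eta=y^*(x')-y^*(x)$, part (a) and the optimality conditions give
$$\tfrac12|\eta|^2\le\langle\nabla_yg(x,y^*(x'))-\nabla_yg(x',y^*(x')),\eta\rangle\le\Lambda\|x-x'\|\,|\eta|.$$
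This proves the second claim.

(c) If $|y-y^*(x)|\le1/(4\Lambda)$, then $(x,y)\in U$, and (a) gives $a(x,y)\ge|y-y^*(x)|$. Otherwise, apply this to the point of the segment $[y^*(x),y]$ at distance $1/(4\Lambda)$ from $y^*(x)$. Convexity then gives $a(x,y)\ge1/(4\Lambda)$, contrary to the hypothesis. ∎

**Lemma 3.** *Let $z\in U$, $H=H(z)$, $w\in V$, $u=\mathsf{LS}(H,w,k)$ and $s=w-Hu$. Then*
$$|u|\le4|w|_*,\qquad |s|_*\le7|w|_*,\qquad \|s\|\le\sqrt\Lambda\,|w|_*/k.$$

*Proof.* The constraint gives $\frac14|u|^2\le w^\top u\le|w|_*|u|$. This and Lemma 2(a) prove the first two bounds.

Define a polynomial $P$ of degree $k$ by
$$P(\Lambda\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$
Then $P(0)=1$. For $\lambda\in[0,\Lambda]$ we have $P(\lambda)^2\le1$ and $\lambda P(\lambda)^2\le\Lambda/(2k+1)^2$. Some $u'$ in the Krylov space has residual $s'=P(H)w$. It is feasible, because
$$u'^\top Hu'-2w^\top u'=s'^\top H^+s'-w^\top H^+w\le0.$$
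Hence $\|s\|^2\le\|s'\|^2\le\Lambda\,w^\top H^+w/(2k+1)^2\le2\Lambda|w|_*^2/(2k+1)^2$. ∎

**Proof of Proposition 1.** We have $\mu A^\top A\preceq H\preceq(L+1)I$. Therefore $\|A\eta\|\le\mu^{-1/2}|\eta|$ and $|A^\top p|_*\le\mu^{-1/2}\|p\|$. The distance between $(x,Ay)$ and $(x',Ay')$ is at most $\mu^{-1/2}\delta(z,z')$, so the neighborhood in Assumption 2 maps into the given unit ball. Now substitute
$$\nabla_yf=A^\top\nabla_u\tilde f,\qquad B=(\nabla_x\nabla_u\tilde g)A,\qquad H=A^\top(\nabla_u^2\tilde g)A+\tau I.$$
The term $\tau I$ cancels in differences. Each left-hand side in Assumption 2 has at most two terms, and each term costs a factor $L$ and at most three factors $\mu^{-1/2}$. ∎

**Proof of Proposition 2.** On $U$ we have $\nabla_yf\in V$ by assumption. Integrating $B$ and $H$ from $(\bar x,\bar y)$ shows that $\nabla_yg\in V$ as well. So $f$ and $g$ are constant along $\ker\bar H$ within $U$. By Lemma 2(c), all minimizers of $g(\bar x,\cdot)$ lie in $\bar y+\ker\bar H$. This proves the first claim.

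For $\|x-\bar x\|<\varrho$, let $\hat y(x)$ be the orthogonal projection of $y^*(x)$ onto $\bar y+V$. It is continuous by Lemma 2(b), it solves $\nabla_yg(x,\hat y(x))=0$, and $H$ is invertible on $V$. By Assumption 2, each of $\nabla f$, $B$ and $H$ takes the same value at $(x,\hat y(x))$ and $z^*(x)$. The implicit function theorem shows that $\hat y$ is $C^1$ with Jacobian $D(x)^\top$. Since $\Phi(x)=f(x,\hat y(x))$, we obtain (3).

Let $w\in V$, let primes denote evaluation at a second point $x'$ of the ball, and put $\delta=\delta(z^*(x),z^*(x'))$. Using $H^+-H'^+=H'^+(H'-H)H^+$ and Lemma 2,
$$\|D(x)w\|\le2\Lambda|w|_*,\qquad\|(D(x)-D(x'))w\|\le6\Lambda^2\delta|w|_*\le18\Lambda^3\|x-x'\|\,|w|_*.\tag{6}$$
It follows that
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le(\Lambda+2\Lambda^2+6\Lambda^3)\delta\le27\Lambda^4\|x-x'\|.$$
As $\bar x$ is arbitrary, this bound is global.

Inequality (4) is trivial for $w\notin V$. For $w\in V$, the function $x\mapsto\langle w,y^*(x)\rangle=\langle w,\hat y(x)\rangle$ has gradient $D(x)w$. For every unit vector $e$, (6) gives
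$$\lambda\langle D(x)w,e\rangle\le\langle w,y^*(x+\lambda e)-y^*(x)\rangle+9\Lambda^3\lambda^2|w|_*.$$
By Assumption 3, the first term on the right is at most $K\lambda^\nu\|w\|$. ∎

## C Proof of Theorem 1

### C.1 Proof of Proposition 3

Fix a block, let $\bar x$ be the iterate at its root, and use the notation of Appendix B. All iterates of the block are within $2^Jh=\theta$ of $\bar x$. Put $\ell_j=2^jh$. If $t$ has level $j<J$ and parent $p$, then $\|x_t-x_p\|\le\ell_j$. Also $\sum_{j<J}\ell_j\le\theta$.

**Part I: the lower-level error.** We show by induction on $t$ that $a_t:=a(x_t,y_t)\le h$. By Lemma 2, this gives $|y_t-y^*(x_t)|\le h$ and $z_t\in U$.

At the root, Lemma 1 gives $a_t\le4\sqrt\Lambda K/k_J$. At any other index, let $\eta=y_p-y^*(x_p)$. The induction hypothesis gives $|\eta|\le a_p\le h$. Compare with $u=y^*(x_t)+\eta$, which satisfies $\|u-y_p\|\le K\ell_j^\nu$. Taylor's formula gives
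$$a(x_t,u)^2=4\int_0^1(1-s)\,\eta^\top H\big(x_t,y^*(x_t)+s\eta\big)\eta\,ds,$$
and the same formula with $x_p$ in place of $x_t$ gives $a_p^2$. Corresponding points in the two integrals lie in $U$, at $\delta$-distance at most $3\Lambda\ell_j$. Hence
$$a(x_t,u)^2\le a_p^2+6\Lambda^2\ell_j|\eta|^2\le(1+6\Lambda^2\ell_j)a_p^2.$$
Lemma 1 now yields
$$a_t\le(1+3\Lambda^2\ell_j)a_p+4\sqrt\Lambda K\ell_j^\nu/k_j.$$

The ancestors of $t$ have distinct levels, so the multiplicative factors have product at most $e^{3\Lambda^2\theta}\le2$. Moreover,
$$\frac{\ell_j^\nu}{k_j}\le\frac{h^\nu2^{-(1-\nu)j}}{k\omega_j},\qquad \frac1{k_J}\le\frac{h}{\theta k\omega_J}.$$
Together with (5), these give
$$a_t\le8\sqrt\Lambda K\Big(\frac1{k_J}+\sum_{j<J}\frac{\ell_j^\nu}{k_j}\Big)\le\frac{8\sqrt\Lambda KSh^\nu}{\theta k}\le h.$$

**Part II: the linear system.** At the root, $|w_t|_*\le\Lambda$, so $1+|v_t|\le5\Lambda$ by Lemma 3. At any other index,
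$$w_t=\nabla_yf(z_t)-\nabla_yf(z_p)-\big(H(z_t)-H(z_p)\big)v_p,$$
and $\delta(z_t,z_p)\le3\Lambda\ell_j+2h\le5\Lambda\ell_j$. Therefore
$$|w_t|_*\le5\Lambda^2\ell_j(1+|v_p|),\qquad 1+|v_t|\le(1+20\Lambda^2\ell_j)(1+|v_p|).$$
It follows that $1+|v_t|\le5\Lambda e^{20\Lambda^2\theta}\le7\Lambda$ throughout the block. Consequently $|w_t|_*\le\Lambda2^{j-J}$ at every level $j\le J$.

Let $s_t$ be the residual left by $\mathsf{LS}$ at index $t$. By Lemma 3,
$$|s_t|_*\le7\Lambda2^{j-J},\qquad\|s_t\|\le\frac{\Lambda^{3/2}2^{j-J}}{k_j}\le\frac{\Lambda^{3/2}h}{\theta k\omega_j}.$$
Steps 3 and 4 give $r_t=r'+s_t$. So $r_t$ is the sum of the vectors $s_i$ over $t$ and its ancestors, with at most one term per level. Apply (4) to the level-$j$ term with $\lambda=h2^{(J-j)/2}\le\theta$. Using (5) again,
$$\begin{aligned}\|D(x_t)r_t\|&\le\frac{\Lambda^{3/2}Kh^\nu}{\theta k}\sum_{j=0}^J\frac{2^{-(1-\nu)(J-j)/2}}{\omega_j}+63\Lambda^4h\sum_{j=0}^J2^{-(J-j)/2}\\&\le\Lambda h+216\Lambda^4h.\end{aligned}$$

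**Part III: the hypergradient.** Write $z^*=z^*(x_t)$. Since $B(z^*)$ vanishes on $\ker H(z^*)$, formula (3) is equivalent to
$$\nabla\Phi(x_t)=\big[\nabla_xf(z^*)-B(z^*)v_t\big]+D(x_t)\big[\nabla_yf(z^*)-H(z^*)v_t\big].$$
We have $\delta(z^*,z_t)\le h$. So the first bracket is within $7\Lambda^2h$ of $G_t$, and the second is within $7\Lambda^2h$ of $r_t$ in the dual norm. With (6), the total error is at most $(7\Lambda^2+14\Lambda^3+\Lambda+216\Lambda^4)h\le240\Lambda^4h$. ∎

### C.2 Proof of Theorem 1

Propositions 2 and 3 give
$$\Phi(x_{t+1})\le\Phi(x_t)-h\|G_t\|+(240+14)\Lambda^4h^2.$$
Summing over $t$ yields $\min_t\|G_t\|\le\Delta/(hT)+254\Lambda^4h$. One more use of Proposition 3 bounds $\|\nabla\Phi(\hat x)\|$ as claimed.

A block has at most $2^{J-j}$ indices of level $j$. Apart from doublings of $\hat L$, its cost is
$$\mathcal O\Big(\sum_{j=0}^J2^{J-j}(k2^j\omega_j+1)\Big)=\mathcal O(k2^J).$$
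There are $\mathcal O(1+\log\Lambda)$ doublings in total. This count does not use (5). ∎

### C.3 Complexity Analysis (Proof of Corollary 1)

Take $J=\lceil\frac12\log_2(1/\epsilon)\rceil$, $\theta=1/(1000\Lambda^4)$ and $T=\lceil2\Delta4^J/\theta\rceil$. Let $k$ be the least integer satisfying (5). Theorem 1 gives $\|\nabla\Phi(\hat x)\|\le2^{-J}\le\sqrt\epsilon$. Up to factors polynomial in $\Lambda$, we have $k=\mathcal O(KS\epsilon^{-(1-\nu)/2})$ and $T+2^J=\mathcal O(\Delta/\epsilon)$. ∎

## D Proof of Theorem 2

Let $i$ be the least integer with $\theta:=2^{-i}\le1/(\Delta+1000\Lambda^4)$. Let $h=\theta2^{-J}$, and let $k^\star$ be the least integer satisfying (5) for this $\theta$. For a suitable $C$ polynomial in $\Lambda$ and $\Delta$, the hypotheses give $i\le J$ and $N\ge8^i4^Jk^\star$.

Run $i$ then has $k\ge k^\star$ and $hT=1/h$. By Theorem 1, its output has hypergradient norm at most $(\Delta+500\Lambda^4)h$.

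Each evaluation in step 3 is a root step with $\lceil N/J\rceil\ge k^\star2^J\omega_J$ inner steps. Proposition 3 holds for any starting point, so every evaluation has error at most $240\Lambda^4h$. The selected point therefore satisfies
$$\|\nabla\Phi(\hat x)\|\le(\Delta+980\Lambda^4)h\le2^{-J}\le\sqrt\epsilon.$$
By the count in C.2, the runs cost $\mathcal O(\sum_{l\ge1}2^{-l}N+\log\Lambda)$ calls in total. The evaluations cost $\mathcal O(N+J)$. Both are $\mathcal O(N)$. ∎

## E Proof of Theorem 3

### E.1 A Hard Linear System

A *GOE matrix* is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ elsewhere.

**Lemma 4.** *Fix integers $n\ge50$ and $N_0\ge0$. Let $W$ be a GOE matrix and $b$ an independent uniform unit vector. Put*
$$M=W^2+n^{-2}I,\qquad u=n^{-3/2}M^{-1}b.$$
*A deterministic procedure adaptively multiplies $W$ by at most $N_0$ vectors, is then given $b$, and adaptively multiplies $W$ by at most $\lfloor n/5\rfloor-2$ more. With probability tending to one as $d\to\infty$, uniformly over procedures,*
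$$\|W\|\le3,\qquad b^\top M^{-1}b\le2n,\qquad\tfrac12\le\|u\|\le1,\tag{7}$$
*and every nonzero queried vector $v$ satisfies $\langle u,v\rangle<\frac12\|u\|\|v\|$.*

*Proof.* The bound on $\|W\|$ follows from the classical limit $\|W\|\to2$. Fix a large integer $P$. Below, $o(1)$ means convergence to zero in probability as $d\to\infty$, uniformly over procedures.

*Normalizing the queries.* By Gram–Schmidt and padding, we may take the queries to be orthonormal vectors $v_1,v_2,\dots$, with exactly $N_0$ in the first phase. Insert as $v_{N_0+1}$ the normalized component of $b$ orthogonal to all $v_j$ and $Wv_j$ with $j\le N_0$. Those vectors are independent of $b$, so $v_{N_0+1}=b+o(1)$.

Let $E_j=\mathrm{span}(v_1,\dots,v_j)$. All original queries lie in $E_{N_1}$, where $N_1=N_0+\lfloor n/5\rfloor-1$. Let $\xi_j$ be the component of $Wv_j$ orthogonal to $E_j$. For the analysis, continue the queries up to index $N_2=(P+1)N_1$, choosing $v_{N_1+j}$ so that $\xi_j\in E_{N_1+j}$.

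*The law of the responses.* Condition on $b$ and the first $j-1$ responses. The compression of $W$ to $E_{j-1}^\perp$ still has independent Gaussian entries with the original variances. This follows by induction from rotation invariance and the independence of the entries, as in [21]. Thus $v_j^\top Wv_j$ has conditional law $\mathcal N(0,2/d)$, and $\xi_j$ is conditionally centered Gaussian with covariance $I/d$ on $E_j^\perp$. Hence $\langle\xi_i,\xi_j\rangle=\mathbf 1_{i=j}+o(1)$.

Let $\Xi=\sum_{j\le N_2}\xi_jv_j^\top$. By symmetry of $W$,
$$Wv_j=\Xi v_j+\Xi^\top v_j+(v_j^\top Wv_j)v_j.$$
On $E_{N_2}$ we therefore have $W=\Xi+\Xi^\top+o(1)$ and $\Xi^\top\Xi=I+o(1)$.

*A chain.* Set $c_0=0$, $c_1=v_{N_0+1}$ and $c_{l+1}=\Xi c_l$ for $1\le l\le P$. By induction, $c_l\in E_{lN_1}$ and $c_l\perp E_{N_0+l-1}$. Also $\Xi^\top c_1=0$. So $c_1,\dots,c_{P+1}$ are orthonormal up to $o(1)$, and
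$$Wc_l=c_{l-1}+c_{l+1}+o(1)\qquad(1\le l\le P).$$

Let $\zeta\in(0,1)$ solve $\zeta^{-1}-\zeta=1/n$, and let $X=\sum_{l=1}^P(\mathrm i\zeta)^lc_l$. The recurrence gives $-(W+\mathrm i/n)X=b+\mathcal O(\zeta^P)+o(1)$. The matrix $-(W+\mathrm i/n)^{-1}$ has norm at most $n$ and imaginary part $M^{-1}/n$. Therefore
$$\sqrt n\,u=\frac{M^{-1}b}n=\sum_{l\le P,\ l\text{ odd}}(-1)^{(l-1)/2}\zeta^lc_l+\mathcal O(n\zeta^P)+o(1).$$

The coefficient of $c_1$ is less than $1$, and
$$\sum_{l\text{ odd}}\zeta^{2l}=\frac n{\sqrt{4+n^{-2}}}\in[0.49n,\,0.5n].$$
For large $P$, this proves (7). Only the terms with $l<\lfloor n/5\rfloor$ have a component in $E_{N_1}$. There are at most $n/10$ of them, and their coefficients are at most $1$ in absolute value. Since $0.1/0.49<1/4$, the projection of $u$ onto $E_{N_1}$ has norm below $\|u\|/2$ for large $P$, with probability tending to one. ∎

### E.2 The Instance

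In this section, all $\mathcal O(\cdot)$ constants are numerical. Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Fix a smooth compactly supported function $\pi$ with $\pi(t)=t$ on $[-1,1]$. For large numerical constants $C_1$ and $C_2$, set
$$\gamma=C_1\sqrt\epsilon,\qquad m=\Big\lfloor\frac\Delta{5\gamma}\Big\rfloor,\qquad n=\Big\lfloor\frac K{C_2\gamma^{2-\nu}}\Big\rfloor.$$
By taking $c$ small in Theorem 3, we can make $\gamma$ smaller than any given numerical constant, and ensure that $m\ge1$, $n\ge50$ and $2\gamma\sqrt m\le\frac14$.

Write $x=(x^1,\dots,x^m)$ and $y=(y^1,\dots,y^m)$, with components in $\mathbb R^d$. Take independent copies $(W_i,b_i,M_i,u_i)$ of the objects in Lemma 4. Let $\rho_i=\|x^i\|$, and let $t_i$ be the cosine of the angle between $x^i$ and $u_i$. Define
$$p(\rho)=\int_0^\rho\psi(s/\gamma-1)\,ds,\qquad q(\rho)=\rho-p(\rho),$$
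$$\tilde p(\rho)=\int_0^\rho p'(s)\psi(2-s)\,ds,\qquad \alpha(t)=\psi(8t-6).$$
Thus $p=0$ on $[0,\gamma]$, $p'=1$ on $[2\gamma,\infty)$ and $q\le2\gamma$. Also $\tilde p=p$ on $[0,1]$ and $\tilde p\le2$.

With $\Gamma_0=1$, let
$$\Gamma_i=\psi(2\rho_i-1)\,\psi(4t_i-2),\qquad\chi_i=\Gamma_{i-1}\,\psi\big(2-4\|(x^i,\dots,x^m)\|\big),\qquad \sigma_i=\gamma\chi_i\frac{q(\rho_i)}{\rho_i}\,x^i.$$
Here $\Gamma_i=1$ means that stage $i$ is complete, and $\chi_i$ selects the current stage. The instance is
$$\begin{aligned}
f(x,y)&=\gamma\sum_{i=1}^m\big[p(\rho_i)-2\tilde p(\rho_i)\alpha(t_i)\big]-\sum_{i=1}^m\chi_i(x)\,\pi\Big(\frac{\langle b_i,y^i\rangle}{\sqrt n}\Big),\\
g(x,y)&=\sum_{i=1}^m\Big[\frac12\langle y^i,M_iy^i\rangle-\frac1n\langle\sigma_i(x),y^i\rangle\Big].
\end{aligned}$$
All terms extend smoothly to $x^i=0$.

**Lemma 5.** *If (7) holds for all $i$, the instance satisfies Assumptions 1–4 with a numerical constant $\Lambda_0$, and hence with every $\Lambda\ge\Lambda_0$.*

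*Proof.* If $\chi_i\ne0$, then $\rho_j<\frac12$ for all $j\ge i$, and so $\chi_j=0$ for $j>i$. All derivatives of $\chi_i$ vanish wherever $\chi_i$ does. Thus at each point at most one selector contributes. Its first two derivatives are $\mathcal O(1)$. For $\sigma=(\sigma_1,\dots,\sigma_m)$, this gives
$$\|\sigma\|\le2\gamma^2,\qquad\|\nabla\sigma\|=\mathcal O(\gamma),\qquad\|\nabla^2\sigma\|=\mathcal O(1).$$

The Hessian $H=\mathrm{diag}(M_i)$ is constant, and $n^{-2}I\preceq H\preceq10I$. Since $B\eta=-(\nabla\sigma)^\top\eta/n$ and $\|\eta\|/n\le\|\eta\|_{\bar x}$, the conditions on $g$ hold.

The first sum in $f$ is separable over $i$. Each summand vanishes for $\rho_i\le\gamma$, and its Hessian is $\mathcal O(1+\gamma/\rho_i)=\mathcal O(1)$ elsewhere. The second sum has bounded first and second derivatives as a function of $x$ and the vector $(\langle b_i,y^i\rangle/\sqrt n)_i$. By (7), this vector is a linear function of $y$ with norm at most $\sqrt2\|y\|_{\bar x}$. This proves the conditions on $f$.

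The $i$th component of $y^*(x)$ is $M_i^{-1}\sigma_i(x)/n$. Hence $\|y^*(x)\|\le2n\gamma^2$, and
$$\|y^*(x)-y^*(x')\|=\mathcal O\big(n\min\{\gamma^2,\gamma\|x-x'\|\}\big)=\mathcal O\big(n\gamma^{2-\nu}\|x-x'\|^\nu\big).$$
Assumption 3 follows for large $C_2$.

At $y^*(x)$, the argument of $\pi$ is $\langle u_i,\sigma_i\rangle\in[-1,1]$. Therefore
$$\Phi(x)=\gamma\sum_{i=1}^m\big[p(\rho_i)-2\tilde p(\rho_i)\alpha(t_i)-\|u_i\|\,\chi_i^2\,q(\rho_i)\,t_i\big].\tag{8}$$
So $\Phi(0)=0$ and $\Phi\ge-4\gamma m-2\gamma^2\ge-\Delta$. ∎

### E.3 The Hypergradient Is Large Until the Last Stage

**Lemma 6.** *If (7) holds for all $i$ and $\Gamma_m(x)<1$, then $\|\nabla\Phi(x)\|^2>\epsilon$.*

*Proof.* For $\beta\in[0,1]$, consider the following function of one component $x^i$, with the index dropped:
$$\Psi_\beta=p(\rho)-2\tilde p(\rho)\alpha(t)-\beta q(\rho)t.$$
Its gradient has radial part $p'-2\tilde p'\alpha-\beta q't$, and a tangential part of norm $(2\tilde p\alpha'+\beta q)\sqrt{1-t^2}/\rho$. We show that $\|\nabla\Psi_\beta\|\ge c_*$ in two cases, for a numerical constant $c_*>0$.

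**Case 1: $\rho\ge2\gamma$ and $\Gamma_i<1$.** Here $p'=1$ and $q'=0$. If $\alpha\le\frac14$, the radial part is at least $\frac12$. Otherwise $t>\frac34$, so $\Gamma_i<1$ forces $\rho<1$, where $\tilde p=p$.

If $\alpha\ge\frac34$, the radial part is then at most $-\frac12$. If $\frac14<\alpha<\frac34$, then $t<\frac78$ and $\alpha'$ is bounded below. By convexity, $p(\rho)/\rho\ge p(2\gamma)/(2\gamma)=\frac12\int_0^1\psi$. So the tangential part is bounded below.

**Case 2: $\rho<2\gamma$ and $\beta\ge\frac12$.** At $\rho=0$ the gradient has norm $\beta$. Elsewhere, $q/\rho\ge\frac12$, $\tilde p=p$ and $p'+q'=1$.

- If $|t|\le\frac78$, the tangential part is at least $\sqrt{15}/32$.
- If $t>\frac78$, the radial part is $-p'-\beta q't\le-\frac7{16}$.
- If $t<-\frac78$, the radial part is $p'+\beta q'|t|\ge\frac7{16}$.

By (8), $\nabla_{x^i}\Phi=\gamma\nabla\Psi_\beta+\mathcal O(\gamma^2)$ with $\beta=\|u_i\|\chi_i(x)^2$. The error term comes from differentiating the one active selector.

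Let $i$ be the least index such that $\Gamma_j<1$ for all $j\ge i$. Then $\Gamma_{i-1}=1$. If $\rho_j\ge2\gamma$ for some $j\ge i$, Case 1 applies to $x^j$. Otherwise $\|(x^i,\dots,x^m)\|\le2\gamma\sqrt m\le\frac14$, so $\chi_i=1$ and Case 2 applies to $x^i$. In either event, $\|\nabla\Phi(x)\|\ge c_*\gamma/2>\sqrt\epsilon$ for small $\gamma$ and large $C_1$. ∎

### E.4 Proof of Theorem 3

Let $n'=\lfloor n/50\rfloor$ and $N=mn'$, so that $N=\Omega(\Delta K\epsilon^{-(3-\nu)/2})$. Count the output as a final query. For small $c$, the algorithm then makes at most $N$ queries. Fix its random seed.

Say that a query *hits* stage $i$ if $x^i\ne0$ and $t_i\ge\frac12$. Let $\tau_i$ be the index of the first such query, or $\infty$ if there is none. Set $\tau_0=1$. We claim that, for each $i$,
$$\Pr\big[\tau_i<\infty\ \text{and}\ \tau_i<\tau_{i-1}+n'\big]\to0\qquad(d\to\infty).\tag{9}$$

Condition on $(W_j,b_j)$ for all $j\ne i$. Form a modified instance by replacing $\alpha(t_i)$ and $\Gamma_i$ with zero. The two instances agree near every query that does not hit stage $i$. Hence they produce the same queries up to and including query $\tau_i$.

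The modified instance does not involve $u_i$. One call to it can be answered with four products with $W_i$, which compute $M_iy^i$ and $M_i\eta^i$. We add the product $W_ix^i$, so that $x^i$ counts as a queried vector.

The vector $b_i$ appears only in a term multiplied by $\chi_i$. For $i>1$, this term vanishes near every query that does not hit stage $i-1$. So $b_i$ can be withheld until stage $i-1$ is first hit. For $i=1$ it is given at the start.

Stop the modified run $n'$ calls after $b_i$ is given, or after $N$ calls if that comes first. This is a procedure as in Lemma 4, with $N_0=5N$, because $5n'\le\lfloor n/5\rfloor-2$. On the event in (9), it queries a vector whose cosine with $u_i$ is at least $\frac12$. Lemma 4 therefore proves (9), uniformly in the seed.

By a union bound, with probability tending to one, (7) holds for all $i$ and none of the events in (9) occurs. A finite $\tau_m$ would then satisfy $\tau_m\ge1+mn'>N$, which is impossible. So $\Gamma_m=0$ at the output, and by Lemma 6 the output is not $\epsilon$-accurate.

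Finally, take $d$ large, and average over the seed and over the instances that satisfy (7). For some such instance, the algorithm succeeds with probability at most $1/10$. By Lemma 5, this instance satisfies Assumptions 1–4. ∎
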